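# The Exact Number of Coordinates Needed by the Veronese Hitting Subspace Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Veronese hitting subspace* (VHS) method of Gadzinski [Gad22] turns subspace clustering with missing data into a search for a single subspace of a quadratic feature space. For a generic union $\Lambda$ of $k$ subspaces of dimension $d$ in $\mathbb R^n$, let $\mathrm{VHS}(\Lambda)$ be the least number of observed coordinates per data point for which this subspace is transversally determined. The known upper bound is about $\sqrt k\,d$, and Gadzinski conjectured that $\mathrm{VHS}(\Lambda)\le d+2$ when $kd\le n$.

We compute $\mathrm{VHS}(\Lambda)$ for all $n$, $k$ and $d$. It equals a counting bound, except in two families of cases where it is larger by one. The conjecture follows, with $d+1$ in place of $d+2$ whenever $d\ge2$. For $2d\le n$, the bound $d+2$ holds precisely in the larger range $(k+1)d\le 2n$. Transversal determinacy is a local property, and we also observe that the global version of the conjecture is false.

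## 1 Introduction

Consider data drawn from a union $\Lambda=V_1\cup\dots\cup V_k$ of $d$-dimensional subspaces of $\mathbb R^n$, with only $r$ coordinates of each point revealed. Recovering $\Lambda$ is the problem of *subspace clustering with missing data* (SCMD). The squares $x\otimes x$ of the points of $\Lambda$ span a subspace $\mathcal V$ of dimension at most $k\binom{d+1}2$, so one can try to find $\mathcal V$ instead. How large must $r$ be for the data to pin $\mathcal V$ down?

This approach goes back to [OWNB17] and [PAOB+17]. In *low algebraic dimension matrix completion* (LADMC), one keeps the $\binom{r+1}2$ entries of $x\otimes x$ that can be computed from the observations. Ongie, Pimentel-Alarcón, Balzano, Willett and Nowak [OPAB+21] showed that the threshold for LADMC is $r\approx\sqrt k\,d$.

Gadzinski [Gad22] proposed to keep every linear constraint that the observations place on $x\otimes x$, and defined the corresponding threshold $\mathrm{VHS}(\Lambda)$. He noted that it is at most the LADMC threshold, gave a necessary counting condition, and asked for its value (his Question 2). From computations with $k,d\le6$ he conjectured that $\mathrm{VHS}(\Lambda)\le d+2$ when $kd\le n$ (his Conjecture 1). We know of no later progress on either point.

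In this paper we determine $\mathrm{VHS}(\Lambda)$. Suppose the quadratic forms vanishing on $\Lambda$ make up a space of dimension $h\geq1$. Theorem 1 says that $\mathrm{VHS}(\Lambda)$ is the least $r>d$ with $\binom{n-r+2}2\le h$, apart from two explicit families of exceptions. For $2d\le n$, the threshold therefore has order $d+kd^2/n$.

The main difficulty is that only finitely many observation patterns exist, and at the threshold each data point may contribute just one equation. We move the coordinate vectors into special positions, where interpolation lets finitely many patterns stand in for a continuous family.

Several tools are borrowed. We use the theorem of Carlini, Catalisano and Geramita [CCG12] on quadrics through generic subspaces, and our Lemma 4 is a dimension count in the spirit of theirs. The interpolation sets are those of Chung and Yao [CY77], whose degeneration to Taylor expansion is studied in [CP11]. Letting two subspaces collide, so that quadrics through them become singular, is an idea of Hartshorne and Hirschowitz [HH82]. The closest geometric precedent we know is [DK93, §7]. There, quadrics through a point set and a varying flat of codimension two are shown to span all quadrics through the points. This resembles our case $d=1$, $r=3$, with all flats allowed.

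## 2 The Veronese Hitting Subspace Problem

Let $U=\mathbb R^n$, and let $SU$ be the space of symmetric tensors in $U\otimes U$. Its dual is the space of quadratic forms. We write $xy=(x\otimes y+y\otimes x)/2$. For subspaces $X,X'$, we write $XX'$ for the span of such products, $S(X)$ for $XX$, and $X^0$ for the annihilator of $X$. A tensor $Y\in S(X)$ is also a linear map $X^*\to X$, and $Ya=0$ exactly when $Y\in S(\ker a)$. "Generic" means outside a proper Zariski-closed set. Put
$$\mathcal V=S(V_1)+\dots+S(V_k),\qquad h=\dim\mathcal V^0 .$$

The following combines Proposition 1 and Definitions 3 and 10 of [Gad22].

**Definition 1.** *Consider the subspaces $W=S(\langle x\rangle+K)$, where $x\in\Lambda$ and $K$ is a coordinate subspace of codimension $r$. We say that $\mathcal V$ is **transversally determined** with $r$ coordinates if $f=0$ is the only linear map $f\colon\mathcal V\to SU/\mathcal V$ such that*
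$$f(\mathcal V\cap W)\subseteq(\mathcal V+W)/\mathcal V\quad\text{whenever }\dim(\mathcal V\cap W)=1.\tag{1}$$
*The least such $r$ is $\mathrm{VHS}(\Lambda)$.*

Here $f$ is a tangent vector to the Grassmannian at $\mathcal V$, and (1) says that it is tangent to the variety of subspaces meeting $W$. If $h=0$, the Grassmannian is a point and the definition is vacuous. We therefore assume $h\ge1$.

**Lemma 1** ([CCG12, Theorem 3.2]). *Let $V_1,\dots,V_k$ be generic subspaces of dimensions $d_i$, with $d_i+d_j\le n$ for $i\ne j$. Then $\dim\mathcal V=\min\{\sum_i\binom{d_i+1}2,\binom{n+1}2\}$.*

Our proofs pass through unions with unequal dimensions $d_i$. Throughout, we write
$$s=r-1,\qquad \ell=n-s,\qquad m=\ell-1,\qquad R=\sum_i\binom{d_i+1}2,\qquad c_n(j)=jn-\binom j2 .$$
Thus $\dim K=m$ and $c_n(s)=\binom{n+1}2-\binom{\ell+1}2$.

**Definition 2.** *A **pair** $(x,L)$ consists of a nonzero $x\in V_1$ and an $\ell$-dimensional subspace $L\ni x$. It is **regular** if $\mathcal V\cap S(L)=\langle x^2\rangle$.*

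Let $E(L)=(\mathcal V+S(L))^0$ be the space of forms vanishing on $\Lambda\cup L$. For every pair,
$$\dim E(L)\ge h+1-\binom{\ell+1}2,\tag{2}$$
with equality exactly when the pair is regular. Equivalently, a pair is regular when every form on $L$ vanishing at $x$ is the restriction of a form in $\mathcal V^0$.

## 3 Rigid Configurations

For the upper bounds we work over $\mathbb C$ and let the coordinate vectors move. A *configuration* of type $(n,s;d_1,\dots,d_k)$ consists of subspaces $V_i$ of dimensions $d_i$ for which $\dim\mathcal V$ takes its generic value, together with vectors $e_1,\dots,e_n\in U$. These vectors need not be independent. For an $m$-element set $I\subseteq[n]=\{1,\dots,n\}$, put
$$K_I=\langle e_p:p\in I\rangle,\qquad L_I(x)=\langle x\rangle+K_I .$$

**Definition 3.** *A configuration is **rigid on** a subspace $P\subseteq V_1$ if every homogeneous quadratic map $F\colon P\to SU$ satisfying*
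$$F(x)\in\mathcal V+S(L_I(x))\quad\text{whenever $(x,L_I(x))$ is a regular pair}\tag{3}$$
*takes its values in $\mathcal V$. A type is **rigid** if some configuration of that type is rigid on $V_1$.*

**Proposition 1.** *Rigidity on $P$ is a Zariski-open condition on the configuration and $P$. If the type $(n,s;d,\dots,d)$ is rigid, then $\mathrm{VHS}(\Lambda)\le s+1$ for generic real $\Lambda$.*

*Proof.* Describe subspaces by bases, and points of $P$ by their coordinates. Rigidity is witnessed by finitely many regular pairs $(x_\nu,L_\nu)$, with $L_\nu=L_{I_\nu}(x_\nu)$, for which the evaluation map
$$\operatorname{Hom}(S(P),SU/\mathcal V)\to\bigoplus_\nu SU/(\mathcal V+S(L_\nu))$$
is injective. Maximality of $\dim\mathcal V$, regularity and injectivity are successively open conditions on all the parameters. This proves the first claim.

Take $P=V_1$. Real points are Zariski-dense, so these conditions hold for generic real configurations and suitable real $x_\nu$. By $\mathrm{GL}_n(\mathbb R)$-invariance we may take $e_1,\dots,e_n$ to be the standard basis. Then any $f$ satisfying (1) vanishes on $S(V_1)$, and by symmetry on every $S(V_i)$. □

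We will often use the following *spanning criterion*. Suppose that, for one $x\in V_1$, the spaces $E(L_I(x))$ of the regular pairs span $\mathcal V^0$. Then they do so for generic $x$, and the configuration is rigid on $V_1$.

We also record two standard facts. The first is from [CY77].

**Lemma 2.** *Let $e_1,\dots,e_{m+j}$ lie in a space $X$ of dimension $m+1$, with any $m+1$ of them independent. For $I\subseteq[m+j]$, let $b_I\in X^*$ be an equation of $K_I$. Then forms of degree $j$ on $X^*$ interpolate arbitrary values at the $b_I$ uniquely. In particular, no nonzero form of degree at most $j$ vanishes at every $b_I$.*

*Proof.* The form $b\mapsto\prod_{p\notin I}b(e_p)$ vanishes at $b_{I'}$ exactly when $I'\ne I$. The number of sets $I$ equals the dimension of the space of forms of degree $j$. □

**Lemma 3.** *Let a linear map $\mu_a$ depend linearly on a complex vector $a$, and suppose it is injective outside a set of codimension at least two. Let $G$ be a homogeneous polynomial map of degree $j+1$ with $G(a)\in\operatorname{im}\mu_a$ for a Zariski-dense set of $a$. Then $G(a)=\mu_aC(a)$ for a homogeneous polynomial map $C$ of degree $j$.*

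*Proof.* Where $\mu_a$ is injective, the condition $G(a)\in\operatorname{im}\mu_a$ is closed, so it holds throughout. There $C(a)=\mu_a^{-1}G(a)$ is holomorphic and homogeneous of degree $j$. It extends to all $a$ by Hartogs' theorem. □

## 4 The Exact Threshold

**Theorem 1.** *Let $\Lambda\subseteq\mathbb R^n$ be a generic union of $k$ subspaces of dimension $d\geq1$, with $h\ge1$. Then*
$$\mathrm{VHS}(\Lambda)=\min\left\{r\ge d+1:\binom{n-r+2}2\le h\right\},$$
*except in the following cases, where the minimum is $d+1$ but $\mathrm{VHS}(\Lambda)=d+2$:*

1. *$d=1$ and $3\le k\le n$;*
2. *$k=3$ and $n=2d+1$.*

When $2d\le n$, Lemma 1 turns the inequality in the theorem into $k\binom{d+1}2\le c_n(r-1)$. Substituting $r=d+1$ and $r=d+2$ gives the following.

**Corollary 1.** *Let $\Lambda$ be as in Theorem 1.*

1. *If $kd\le n$, then $\mathrm{VHS}(\Lambda)=d+1$, unless $d=1$ and $k\ge3$, when it is $3$. In particular, Conjecture 1 of [Gad22] is true.*
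2. *If $2d\le n$, then $\mathrm{VHS}(\Lambda)\le d+2$ if and only if $(k+1)d\le2n$.*

Here are some values for $n=100$ and $d=5$. The last row is the least $r$ with $\binom{r+1}2>\dim\mathcal V$, which is a lower bound for LADMC [OPAB+21].

| $k$ | 20 | 32 | 39 | 100 | 200 |
|---|---|---|---|---|---|
| $\mathrm{VHS}(\Lambda)$ | 6 | 6 | 7 | 18 | 38 |
| LADMC needs at least | 25 | 31 | 34 | 55 | 77 |

We prove the lower bound first.

**Proposition 2.** *For $\Lambda$ as in Theorem 1, $\mathcal V$ is not transversally determined if $r\le d$, if $\binom{n-r+2}2>h$, or if $r=d+1$ in an exceptional case.*

*Proof.* In the first two situations, take $W=S(\langle x\rangle+K)$ with $\dim(\mathcal V\cap W)=1$. We claim that $W$ meets $g\mathcal V$ nontrivially for all $g\in\mathrm{GL}_n$ near the identity. If $x\in K$, this holds because $\dim(\mathcal V\cap S(K))$ is locally constant at a generic $\Lambda$. Otherwise $\langle x\rangle+K$ has dimension $n-r+1$. It then meets every $d$-dimensional subspace in the first situation, while $\dim W>h$ in the second.

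So all tangent vectors to the orbit of $\mathcal V$ satisfy (1). Some of them are nonzero, since $SU$ is an irreducible representation of $\mathfrak{gl}_n$.

Now let $r=d+1$ in an exceptional case. The right side of (2) is $c_n(d)-R+1$, which in both cases equals $n-(k-1)d\ge1$. Let $Z=V_2+\dots+V_k$. For a regular pair $(x,L)$, let $a$ be an equation of the hyperplane $L+V_1$. Then $aZ^0\subseteq E(L)$, and the dimensions agree. Hence $S(Z)\subseteq\mathcal V+S(L)$.

On the other hand, $S(Z)\not\subseteq\mathcal V$. For $i=2,3$, choose a linear form $z_i$ that vanishes on every subspace of the union except $V_i$. Then $z_2z_3$ vanishes on $\Lambda$ but not on $Z$.

By Lemma 1, the sum $S(K)+\sum_iS(V_i)$ is direct for each $K$, so the spaces $W=S(K)$ impose no condition. Let $f$ vanish on $S(V_j)$ for $j\ge2$ and map $S(V_1)$ nontrivially into $(S(Z)+\mathcal V)/\mathcal V$. This $f$ satisfies (1). □

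The upper bound rests on four propositions, all proved in the Appendix. The first two use explicit configurations.

**Proposition 3.** *The type $(n,s;d,\dots,d)$ is rigid if $k\le2$ and $s=d<n$. If $k=3$, $n\le2d$ and $h\geq 1$, then $h=\binom\delta2$ with $\delta=2n-3d\geq2$, and the type with $\ell=\delta-1$ is rigid.*

**Proposition 4.** *Suppose $d_1\le2$, $d_2=\dots=d_k=1$, $s\ge2$, $\ell\ge2$ and $R\le c_n(s)$. Then the type is rigid.*

The other two apply to types for which we can control the irregular pairs.

**Definition 4.** *A type is **admissible** if $d_1\ge2$, $\ell\ge2$, $R\le c_n(s)$, and one of the following holds:*

- *(a) $d_1=s$, every $d_i$ is $s-1$ or $s$, and either $k\ge4$, or $k=3$ and $R<c_n(s)$;*
- *(b) every $d_i$ equals $d<s$, and $n\ge2d+2$;*
- *(c) every $d_i$ equals $d<s$, $n=2d+1$, and either $k=4$, or $k=3$ and $s=d+1$.*

Let $B=\{j\ge2:d_j=s\}$, which is empty in cases (b) and (c). In case (a),
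$$c_n(s)-R=s\left(\ell-|B|-\tfrac12(k-1)(s-1)\right),\qquad\text{so}\qquad \ell\ge|B|+s.\tag{4}$$
Lemma 1 therefore gives $\mathcal V=\bigoplus_iS(V_i)$ for every admissible type.

For $j\in B$, the *reduced type* is obtained by lowering $n$ and $d_j$ by one. This lowers both $R$ and $c_n(s)$ by $s$, so by (4) the reduced type is admissible.

**Proposition 5.** *An admissible type with $B=\emptyset$ and $s\ge3$ is rigid.*

**Proposition 6.** *An admissible type with $j\in B$ is rigid if the corresponding reduced type is rigid.*

*Proof of Theorem 1.* Let $r$ be the asserted value. Proposition 2 excludes every smaller value. If $r=n$, then $W=\langle x^2\rangle$ and there is nothing to prove. So assume $\ell\ge2$. By Proposition 1, it suffices to prove rigidity.

Proposition 3 covers $k\le2$, where together with Proposition 2 it forces $r=d+1$. It also covers $k=3$ with $n\le2d$. If $d=1$ and $k\ge3$, then $s\ge2$ and Proposition 4 applies.

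If $k\ge4$ and $n\le2d$, then $h=0$. To see this, apply Lemma 1 to subspaces of $V_1,\dots,V_4$ of dimensions $\lceil n/2\rceil,\lfloor n/2\rfloor,\lfloor n/2\rfloor,\lfloor n/2\rfloor$. We are left with $d\ge2$, $k\ge3$, $n\ge2d+1$ and $R\le c_n(s)$.

Suppose $s>d$. If $n=2d+1$, then $h\ge1$ forces $k\le4$, and $k=3$ is the exceptional case, with $s=d+1$. So the type falls under (b) or (c), and Proposition 5 applies.

Suppose $s=d$. For $k=3$, the equality $R=c_n(d)$ holds only in the exceptional case $n=2d+1$. So the type falls under (a). Applying Proposition 6 repeatedly, we reach the type $(n-k+1,d;d,d-1,\dots,d-1)$. This is rigid by Proposition 5 if $d\ge3$, and by Proposition 4 if $d=2$. □

Transversal determinacy makes $\mathcal V$ an isolated hitting subspace of its dimension. The abstract of [Gad22] suggests more, namely that minimizing the dimension of a hitting subspace is equivalent to SCMD when $r=d+2$ and $kd<n$. This fails, because the count that limits LADMC in [OPAB+21] reappears globally.

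**Proposition 7.** *Suppose every data point has $r$ observed coordinates, not all zero. Then there is a hitting subspace of dimension $\binom{r+1}2$. So $\mathcal V$ does not have minimum dimension when $\binom{r+1}2<\dim\mathcal V$.*

*Proof.* A generic $r$-dimensional subspace $M$ is complementary to every $K$. For $x\notin K$, there is a nonzero $z\in M\cap(x+K)$, and $z^2\in S(M)\cap S(\langle x\rangle+K)$. □

## 5 Conclusions and Future Work

We have found $\mathrm{VHS}(\Lambda)$ for every generic union of subspaces of equal dimension. Locally, the extra constraints of the VHS method are as strong as counting allows, apart from two families of exceptions. Globally, they do not remove the $\sqrt k\,d$ barrier.

An algorithm that works between these two thresholds must use more than rank minimization, for instance a good initial estimate. It would be useful to know how close that estimate must be. It would also be natural to classify the exceptions for unions with unequal dimensions and for feature maps of higher degree.

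## Appendix: Proofs

Everything below is over $\mathbb C$. For a quadratic form $q$, we write $q(\cdot,\cdot)$ for its symmetric bilinear form.

*Proof of Proposition 3.* Let $k\le2$, with $V_2=0$ if $k=1$. A basis adapted to $V_1$ and $V_2$ shows that $\mathcal V^0=V_1^0V_2^0$. For generic $x$ and $e_p$, the space $L=L_I(x)$ satisfies $L\cap V_1=\langle x\rangle$ and $L\cap V_2=0$. So $V_1^0V_2^0$ restricts onto the forms on $L$ vanishing at $x$, and the pair is regular. Moreover, $E(L)\supseteq(V_1+K_I)^0V_2^0$, and the lines $(V_1+K_I)^0$ with $I\subseteq[n-d]$ span $V_1^0$. The spanning criterion applies.

Now let $k=3$ and $n\le2d$. The forms vanishing on $V_1\cup V_2$ make up $V_1^0V_2^0\cong V_1^0\otimes V_2^0$. Both factors inject into $V_3^*$, where their images meet in dimension $\max\{\delta,0\}$. The kernel of multiplication into $S(V_3^*)$ is the exterior square of this intersection. Hence $\mathcal V^0$ consists of the forms $\omega(\alpha y,\beta y)$, with $\omega$ an alternating form on $\mathbb C^\delta$. Here $(\alpha,\beta)\colon U\to\mathbb C^\delta\oplus\mathbb C^\delta$ is onto, $\beta V_1=0$, and $\alpha V_1=\mathbb C^\delta$.

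Let $g_1,\dots,g_\delta$ be a basis of $\mathbb C^\delta$, and put $g=\sum g_p$ and $g'=\sum p\,g_p$. Choose $x\in V_1$ with $\alpha x=g'$. For $p\le\delta$, choose $e_p$ with $(\alpha e_p,\beta e_p)=(p\,g_p+g,\;g_p)$. For $I\subseteq[\delta]$ of size $m=\delta-2$, the form given by $\omega$ vanishes on $L_I(x)$ exactly when
$$\omega(g,g_p)=\omega(g',g_p)=\omega(g_{p'},g_p)=0\qquad(p,p'\in I).$$
The vectors $g$, $g'$ and $g_p$ for $p\in I$ form a basis. So $\omega$ is a multiple of $g_i^*\wedge g_j^*$, where $\{i,j\}=[\delta]\setminus I$. Equality holds in (2), and these forms span $\mathcal V^0$. □

*Proof of Proposition 4.* We verify the spanning criterion, which says that $\bigcap_I(\mathcal V+S(L_I(x)))=\mathcal V$, the intersection being over regular pairs. This property passes to any $\mathcal V'\subseteq\mathcal V$ containing $x^2$, because $\mathcal V\cap(\mathcal V'+S(L))=\mathcal V'$ for a regular pair. So we may add one-dimensional subspaces until $R=c_n(s)$.

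Take coordinates $a_1,\dots,a_s,w,z_1,\dots,z_m$ on $U$, and put
$$L=\{a_1=\dots=a_s=0\},\qquad L^+=\{a_1=\dots=a_{s-1}=0\}.$$
Let $x$ be the basis vector dual to $w$. Let $V_1$ be $\langle x\rangle$ if $d_1=1$, and the $(w,a_1)$-coordinate plane if $d_1=2$. The forms vanishing on $L\cup V_1$ make up a space of dimension $c_n(s)-\binom{d_1+1}2+1=k$. It contains
$$q_\epsilon=a_1z_1+a_s(a_s+\epsilon w).$$

Since $q_0$ is irreducible, we can successively choose $k-1$ points of $\{q_0=0,\ a_1\ne0\}$ that cut this space down to $\langle q_0\rangle$. Move them onto $\{q_\epsilon=0\}$ by adjusting their $z_1$-coordinates, and let them span $V_2,\dots,V_k$. For small $\epsilon$ we have $E(L)=\langle q_\epsilon\rangle$. By (2), $\dim\mathcal V=R$ and $(x,L)$ is regular.

For small $b\in\langle z_1,\dots,z_m\rangle$, let $L_b=L^+\cap\{a_s+b=0\}$. The pair $(x,L_b)$ is regular. So $E(L_b)$ is spanned by a form $q_{\epsilon,b}$, holomorphic in $(\epsilon,b)$, with $q_{\epsilon,0}=q_\epsilon$. On $L^+$ it factors as
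$$q_{\epsilon,b}=(a_s+b)\left(a_s+\epsilon w+\Phi_\epsilon b+O(|b|^2)\right),$$
with $\Phi_\epsilon$ linear. Therefore
$$q_{\epsilon,b}|_L=\epsilon\,bw+b\,(\Phi_\epsilon b)|_L+O(|b|^3).$$

At $\epsilon=0$, the term of $q_{0,b}$ linear in $b$ lies in $\mathcal V^0$ and vanishes on $L$, so it is a multiple of $q_0$. On $L^+$ this term equals $a_s(b+\Phi_0b)$, while $q_0=a_s^2$. Hence $(\Phi_0b)|_L=-b$.

It follows that, for small $\epsilon$, the forms $bw$ and $b\,(\Phi_\epsilon b)|_L$ span all forms on $L$ vanishing at $x$. Fix such an $\epsilon\ne0$. The kernel of restriction from $\mathcal V^0$ to $L$ is $\langle q_\epsilon\rangle$. So the Taylor coefficients of $b\mapsto q_{\epsilon,b}$ of order at most two span $\mathcal V^0$.

Choose $e_1,\dots,e_{m+2}$ generically in $L^+\cap\{w=0\}$, so that $L_I(x)=L_{b_I}$ for $I\subseteq[m+2]$. Multiplying the $a_s$-coordinate of each $e_p$ by $\tau$ replaces $b_I$ by $\tau b_I$. By Lemma 2, for each monomial in $b$ of degree $j\le2$, there are constants $\gamma_I$ such that $\sum\gamma_I\varphi(b_I)$ is its coefficient in any polynomial $\varphi$ of degree at most two. As $\tau\to0$, the form $\tau^{-j}\sum\gamma_Iq_{\epsilon,\tau b_I}$ tends to the corresponding Taylor coefficient. So the forms $q_{\epsilon,\tau b_I}$ span $\mathcal V^0$ for small $\tau\ne0$. □

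Propositions 5 and 6 depend on two further lemmas. From now on, $L^+$ denotes a subspace of dimension $\ell+1$.

**Lemma 4.** *Let $V_1,\dots,V_k$ be generic subspaces of an admissible type.*

1. *The irregular pairs $(x,L)$ with $L\cap V_j=0$ for all $j\in B$ have codimension at least two among all pairs.*
2. *For a generic plane $P\subseteq V_1$ and a generic flag $P\subseteq L\subset L^+$, we have $\mathcal V\cap(S(L)+PL^+)=S(P)$.*

*Proof.* Among pairs, the condition $L\cap V_j\ne0$ has codimension $s-d_j+1$. The condition $\dim(L\cap V_1)\ge2$ has codimension $s-d_1+2$. So in part 1 we may assume that $L\cap V_1=\langle x\rangle$ and that $L\cap V_j=0$ for all $j\ge2$.

We treat both parts together, fixing $L$ and moving the $V_i$. Let $X=\langle x\rangle$ or $X=P$, and let $\chi=\dim X$. Write $U=L\oplus M$. The parameters are:

- subspaces $M_1\subseteq N\subseteq M$ of dimensions $d_1-\chi$ and $d_1-1$;
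- for $j\ge2$, subspaces $M_j\subseteq M$ of dimension $d_j$ and linear maps $g_j\colon M_j\to L$.

Put $V_1=X\oplus M_1$, and let $V_j$ be the graph of $g_j$. In part 2, take $L^+=L+\langle v\rangle$ with $v\in N\setminus M_1$. Call the parameters *bad* if the sum of
$$S(L)+XN+S(M_1),\quad S(V_2),\quad\dots,\quad S(V_k)$$
is not direct. If they are not bad, the pair is regular in part 1, and the stated equality holds in part 2. The group $\mathrm{GL}_n$ is transitive on the choices of $(V_1,x,L)$, or of $(V_1,P,L,L^+)$, under consideration. It therefore suffices to show that the bad parameters have codimension at least two.

Work modulo $S(L)$. A nontrivial relation gives tensors $Y_i\in S(M_i)$, not all zero, with
$$\sum_{i\ge1}Y_i=0,\qquad\sum_{j\ge2}(g_j\otimes1)Y_j\in X\otimes N.\tag{5}$$
Put
$$T=\sum_{j\ge2}\operatorname{im}Y_j,\quad\rho=\dim T\geq1,\quad t=s-\rho,\quad\rho_1=\dim(N\cap T),\quad\rho_j=\operatorname{rank}Y_j\ \ (j\geq2).$$
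Note that $\operatorname{rank}Y_1\le\rho_1\le d_1-1$. Write $Y_i=C_iC_i^{\mathsf T}$ with $C_i$ of full column rank. The matrix $C=[C_1,\dots,C_k]$ has rank $\rho$ and satisfies $CC^{\mathsf T}=0$, so it has at least $2\rho$ columns. Thus
$$p:=\sum_{i\geq1}\rho_i-2\rho\ge0 .$$

Fix $\rho$ and the $\rho_i$. We bound the dimension of the set of parameters together with solutions of (5), minus the dimension of the parameter space. The contributions are as follows.

- Choosing $T$ contributes $\rho t$.
- The condition on $N\cap T$ contributes $-\rho_1(t-d_1+1+\rho_1)$.
- Choosing $Y_1\in S(M_1\cap T)$ contributes at most $\binom{\rho_1+1}2-(\chi-1)\rho_1$. Indeed, when $\chi=2$, either $\dim(M_1\cap T)=\rho_1-1$, or $M_1$ satisfies the $\rho_1$ conditions for containing $N\cap T$.
- Choosing $Y_2,\dots,Y_k\in S(T)$ with sum $-Y_1$ contributes $\sum_{j\ge2}c_\rho(\rho_j)-\binom{\rho+1}2$. Indeed, the tensors of rank $\rho_j$ form a manifold of dimension $c_\rho(\rho_j)$, with tangent space $(\operatorname{im}Y_j)T$. These tangent spaces span $S(T)$, so the sum map is a submersion.
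- Each condition $M_j\supseteq\operatorname{im}Y_j$, for $j\ge2$, contributes $-\rho_j(s-d_j)$.
- As the $g_j$ vary, the second sum in (5) ranges linearly over all of $L\otimes T$. That condition contributes $-\ell\rho+\chi\rho_1$.

The total is
$$\Theta=\sum_{i\geq1}c_{d_i}(\rho_i)-c_n(\rho)-tp .$$
Solutions of (5) can be rescaled, so it suffices to prove that the integer $\Theta$ is negative. We use the bound $c_u(j)\le\binom{u+1}2$ for integers $u,j\ge0$, which is strict when $j<u$.

If $t=0$, then $\Theta\le R-1-c_n(s)<0$. Assume from now on that $t\ge1$.

In case (a), and in case (c) with $k=3$, each $d_i$ is $s-1$ or $s$. Then $\frac1\rho\binom{d_i-t+1}2=\frac1s\binom{d_i+1}2-\frac t2$. Also $\frac1\rho c_n(\rho)=\frac1sc_n(s)+\frac t2$. Hence
$$\Theta=\sum_ic_{d_i-t}(\rho_i)+2t\rho-c_n(\rho)\le\rho\left(\frac{R-c_n(s)}s-\frac{(k-3)t}2\right)<0 .$$
For case (c) we have used $R=c_n(d)<c_n(d+1)$.

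In case (b), put $\sigma=\rho/s$ and $\theta=(1-\sigma)(d+1)$. Since $s\geq d+1$, we have $\theta\le t$. For $0\le j\le d$, the AM–GM inequality gives
$$c_d(j)-\theta j=j\sigma(d+1)-\binom{j+1}2\le\frac{j\sigma^2(d+1)^2}{2(j+1)}\le\sigma^2\binom{d+1}2 .$$
Using $tp\ge\theta p$, we obtain
$$\Theta\le\sigma^2c_n(s)+2\theta\rho-c_n(\rho)=\frac{\rho t}s\left(2d+\frac32-n\right)<0 .$$

In case (c) with $k=4$, we have $c_d(j)=(nj-j^2)/2$. The Cauchy–Schwarz inequality gives
$$\Theta\le-\frac\rho2+\frac{p(\ell-t)}2-\frac{p^2}8 .$$
This is negative if $t\ge\ell$. If $1\le t<\ell$, it is at most $((\ell-t)^2-\rho)/2$. Here $R\le c_n(s)$ is equivalent to $s\ge\ell^2-1$. So $\rho\ge\ell^2-1-t>(\ell-t)^2$, because $t(2\ell-t-1)\ge2$. □

Choose $x\in V_1$ and $L^+\ni x$ generically. For $j\in B$, the intersection $V_j\cap L^+$ is a line $\langle y_j\rangle$. Put $J=\langle y_j:j\in B\rangle$. By (4), we could equally have chosen generic $y_j\in V_j$ first and then a generic $L^+$ through them and $x$. So the $y_j$ are generic vectors of the $V_j$. In particular, they and $x$ are independent.

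**Lemma 5.** *In this setting, suppose $Y\in\mathcal V+S(L)$ for a Zariski-dense set of hyperplanes $L\subset L^+$ through $x$. Then $Y\in\mathcal V+S(J)$.*

*Proof.* We may assume $Y\in S(L^+)$. Let $\mathcal C$ be a complement of $\langle x^2,\,y_j^2:j\in B\rangle$ in $\mathcal V\cap S(L^+)$. For $a\in x^0\subset(L^+)^*$, define $\mu_a\colon\mathcal C\to L^+/J$ by $C\mapsto Ca$. We claim that $\mu_a$ is injective outside codimension two. Let $Ca\in J$.

Suppose that every $a(y_j)\ne0$ and that $(x,\ker a)$ is regular. After subtracting a combination of the $y_j^2$ from $C$, we get an element of $\mathcal V\cap S(\ker a)=\langle x^2\rangle$. So $C=0$.

By Lemma 4, it remains to treat a generic $a$ with $a(y_j)=0$, for one $j\in B$. Subtracting multiples of the other $y_i^2$ gives $C'$ with $C'a\in\langle y_j\rangle$. Pass to $U/\langle y_j\rangle$. The images of the $V_i$, $x$ and $\ker a$ are generic data of the reduced type. So the pair is regular there, and the images of the $S(V_i)$ are independent. The image of $C'$ lies in $S(\ker a/\langle y_j\rangle)$, so $C'\in\langle x^2\rangle+y_jV_j$. Since $C'\in S(L^+)$, we get $C'\in\langle x^2,y_j^2\rangle$, and again $C=0$.

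The hypothesis puts $Ya \bmod J$ in $\operatorname{im}\mu_a$ for a dense set of $a$. Lemma 3 gives a constant $C\in\mathcal C$ with $(Y-C)x^0\subseteq J$. In a basis of $L^+$ containing $x$ and the $y_j$, this says that $Y-C\in\langle x^2\rangle+S(J)$. □

*Proof of Proposition 5.* We first note two consequences of the lemmas, using $B=\emptyset$.

(A) For a generic plane $P\subseteq V_1$ and a generic $m$-dimensional $K$, the pair $(x,\langle x\rangle+K)$ is regular for *every* nonzero $x\in P$. Indeed, the map $(x,P,K)\mapsto(x,\langle x\rangle+K)$, defined where $K\cap V_1=0$, has fibers of constant dimension. By Lemma 4, the irregular triples have codimension at least two. The line $\langle x\rangle\subset P$ has only one parameter, so these triples do not dominate the space of $(P,K)$.

(B) For a generic pair, $xU\not\subseteq\mathcal V+S(L)$. Otherwise Lemma 5 would give $xU\subseteq\mathcal V$. Then $xL\subseteq\mathcal V\cap S(L)$, contradicting regularity since $\ell\ge2$.

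Finitely many spaces $S(P)$ span $S(V_1)$. By openness, it is enough to find, for generic $V_i$ and a generic plane $P=\langle x_0,x_1\rangle$, vectors $e_p$ that give rigidity on $P$.

Choose a generic $\ell$-dimensional $L_0\ni x_0$, and put $L^+=L_0+P$. Choose $e_1,\dots,e_{m+3}$ generically in $L_0$, and the remaining vectors generically in $U$. Since $s\ge3$, we have $n\ge m+4$, so $e_n$ is one of the remaining vectors. Each $K_I$ with $I\subseteq[m+3]$, taken by itself, is generic. It therefore satisfies (A), and $L^+=P\oplus K_I$.

Let $F$ satisfy (3). Its values lie in $\mathcal V+S(L^+)$. After subtracting a $\mathcal V$-valued quadratic map, we may assume that they lie in $S(L^+)$. Let $\mathcal C$ be a complement of $S(P)$ in $\mathcal V\cap S(L^+)$. For $a\in(L^+)^*$, define
$$x(a)=a(x_1)x_0-a(x_0)x_1,\qquad G(a)=F(x(a))\,a\bmod P,$$
and let $\mu_a\colon\mathcal C\to L^+/P$ be the map $C\mapsto Ca$.

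*Step 1: solving along planes.* For $I\subseteq[m+3]$, let $\Pi_I\subseteq(L^+)^*$ be the annihilator of $K_I$, which is a plane. For nonzero $a\in\Pi_I$, we have $\ker a=L_I(x(a))$ and $S(P)a=P$.

If $Ca\in P$, then $C$ differs by an element of $S(P)$ from an element of $\mathcal V\cap S(\ker a)=\langle x(a)^2\rangle$. So $\mu_a$ is injective. By (3), $G(a)\in\operatorname{im}\mu_a$. Lemma 3 gives a quadratic map $C_I$ on $\Pi_I$ with $G(a)=\mu_aC_I(a)$.

*Step 2: gluing the solutions.* Let $\xi$ be an equation of $L_0$ in $L^+$, and identify $L_0^*$ with $x_1^0\subset(L^+)^*$. Then $\Pi_I=\langle\xi,b_I\rangle$, with $b_I$ as in Lemma 2. Choose a left inverse $\pi$ of $\mu_\xi$. The map
$$b\mapsto(\pi\mu_{\xi+b})^{-1}\pi G(\xi+b)$$
is holomorphic near $0\in L_0^*$. Let $\tilde C$ be its Taylor polynomial of order two.

On each line $\langle b_I\rangle$, this map agrees with $C_I(\xi+b)$, which has degree at most two. Hence it agrees with $\tilde C$ there. So the polynomial map $G(\xi+b)-\mu_{\xi+b}\tilde C(b)$, of degree at most three, vanishes on all these lines. By Lemma 2, each of its homogeneous parts is zero. Homogenizing, we obtain a quadratic map $C$ with
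$$G(a)=\mu_aC(a)\qquad\text{for all }a\in(L^+)^*.\tag{6}$$

*Step 3: the form of $F$.* Use $L^+=P\oplus K_{[m]}$ to write $a=\alpha+\gamma$, with $\alpha\in K_{[m]}^0$ and $\gamma\in P^0$. Then $x(a)=x(\alpha)$, so $G$ has degree at most one in $\gamma$.

For generic $\gamma$, the map $\mu_\gamma$ is injective. Indeed, if $Y\in\mathcal C$ and $Y\gamma\in P$, then $Y\in S(\ker\gamma)+PL^+$, and part 2 of Lemma 4 gives $Y=0$. Comparing the terms of (6) of degree three in $\gamma$, and then those of degree two, shows that $C$ does not depend on $\gamma$.

Thus $C$ is a $\mathcal V$-valued quadratic function of $x(a)$, and we may subtract it from $F$. Now $F(x)x^0\subseteq P$ for each nonzero $x\in P$. In a basis adapted to $\langle x\rangle\subset P$ and $K_{[m]}$, this says that $F(x)\in S(P)+xK_{[m]}$.

*Step 4: the last vector.* Fix a generic $x\in P$, and write $F(x)\equiv\sum_{p\le m}\kappa_p\,xe_p$ modulo $\mathcal V$. For $I=([m]\setminus\{p\})\cup\{n\}$, condition (3) gives
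$$\kappa_p\,xe_p\in\mathcal V+S(L_I(x)).$$
The vectors $x,e_1,\dots,e_m,e_n$ are jointly generic, so (B) gives $\kappa_p=0$. Hence $F(x)\in\mathcal V$ for generic $x\in P$, and therefore for all $x\in P$. □

*Proof of Proposition 6.* We may assume $j=k$. Let the $V_i$ and $v\in V_k$ be generic. We will place $e_n$ near $v$. The sets $I$ containing $n$ will confine $F$ to $\mathcal V+vU$, and other sets will remove $vU$. We begin with the latter.

*Step 1.* Take $x$, $L^+$ and $J$ as in Lemma 5. We claim that $vy\in\mathcal V+S(J)$ implies $y\in V_k$.

Let $B'=B\setminus\{k\}$, $J'=\langle y_j:j\in B'\rangle$ and $Z=J'+\langle v\rangle$. Since $y_k^2\in S(V_k)$, we can write $vy=\sum Y_i+H$ with $Y_i\in S(V_i)$ and $H\in J'J$. By (4) and genericity, $V_i\cap Z$ is $\langle y_i\rangle$ for $i\in B'$, is $\langle v\rangle$ for $i=k$, and is zero otherwise. In $U/Z$ we obtain generic subspaces of an admissible type, so each $Y_i$ maps to zero. Hence there are $w_j\in V_j$ with
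$$v(y-w_k)=\sum_{j\in B'}y_jw_j+H .$$
The right side lies in $J'U$ and $v\notin J'$, so $y-w_k\in J'$. Applying both sides to $\phi\in J^0$ gives
$$\phi(v)(y-w_k)=\sum_{j\in B'}\phi(w_j)y_j .$$
For $j\in B'$ we have $v\notin V_j+J$, by (4) and because $v$ and $y_k$ are independent generic vectors of $V_k$. Choosing $\phi$ to vanish on $V_j+J$ but not on $v$ shows that the coefficient of $y_j$ in $y-w_k$ is zero. So $y=w_k$, proving the claim.

By Lemma 5, for any given $y\notin V_k$, a generic hyperplane $L\subset L^+$ through $x$ has $vy\notin\mathcal V+S(L)$. Since $\operatorname{codim}V_k=\ell$, we can successively choose $\ell$ such hyperplanes that together exclude every $y\notin V_k$. We can also take them to be regular and to have independent equations. They are then the spaces $L_I(x)$, $I\subseteq[\ell]$, for suitable $e_1,\dots,e_\ell$. Thus
$$vU\cap\bigcap_{I\subseteq[\ell]}\big(\mathcal V+S(L_I(x))\big)=vV_k\subseteq\mathcal V.\tag{7}$$
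By openness, (7) holds for generic $e_1,\dots,e_\ell$ and generic $x$. It does not involve $e_n$.

*Step 2.* Choose $e_1,\dots,e_{n-1}$ generically, and use bars for images in $U/\langle v\rangle$. The barred configuration is generic of the reduced type, so it is rigid. Choose finitely many regular pairs $(\bar x_\nu,\bar L_\nu)$ that witness this, with index sets $I_\nu$. Regard the spaces $\bar E_\nu=E(\bar L_\nu)$ as spaces of forms on $U$.

Let $L_\nu$ be the preimage of $\bar L_\nu$. Regularity gives $\bar L_\nu\cap\bar V_k=0$, so $L_\nu+V_k$ is a hyperplane. Choose $u$ outside all these hyperplanes. Put $e_n=v+\epsilon u$ and $L_{\nu,\epsilon}=L_{I_\nu\cup\{n\}}(x_\nu)$.

Suppose $q_\epsilon\in E(L_{\nu,\epsilon})$ tends to $q$ along a sequence $\epsilon\to0$. Then $q$ vanishes on $\Lambda\cup L_\nu$. From $q_\epsilon(v)=q_\epsilon(v+\epsilon u)=0$ we also get $q(v,u)=0$. So $q(v,\cdot)$ vanishes on $L_\nu+V_k+\langle u\rangle=U$, which means that $q\in\bar E_\nu$. On the other hand, (2) gives
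$$\dim E(L_{\nu,\epsilon})\ge c_n(s)-R+1=\dim\bar E_\nu .$$
So $(x_\nu,L_{\nu,\epsilon})$ is regular for small $\epsilon\ne0$, and $E(L_{\nu,\epsilon})\to\bar E_\nu$.

The limiting conditions, that $\bar E_\nu$ annihilate $F(x_\nu)$ for all $\nu$, force $F$ to take values in $\mathcal V+vU$. By (7), finitely many conditions (3) with $I\subseteq[\ell]$ then force its values into $\mathcal V$. So the limiting linear system on $\operatorname{Hom}(S(V_1),SU/\mathcal V)$ has only the zero solution. The same is then true for small $\epsilon\ne0$, and the configuration is rigid. □
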